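\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,hyperref}

\DeclareMathOperator{\Ran}{Ran}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Paunonen--Seifert theorem on coupled systems]{An elementary proof of the Paunonen--Seifert theorem on coupled systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns the infinite system $x_j(n+1)=T_0x_j(n)+T_1x_{j-1}(n)$ in $\ell^p(\CC^m)$, $1\le p\le\infty$, where $T_1\ne0$, the matrix $T_0$ has the single eigenvalue $1-\alpha\in(0,1)$, and the characteristic function is $\alpha^k/(\lambda-1+\alpha)^k$. Paunonen and Seifert characterised the convergent solutions by a Ces\`aro condition, and under a stronger Ces\`aro condition they obtained the optimal rate $n^{-1/2}$. We give a short, self-contained proof of their theorem and of its analogue in continuous time. The main point is that the system operator has the form $(1-\alpha)I+\alpha Q$, where only a bounded number of terms survive when $Q^n$ is multiplied out.
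\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Picture a doubly infinite chain of agents in the complex plane, each of which repeatedly covers a fraction $\alpha\in(0,1)$ of the distance to its predecessor:
\begin{equation}\label{eq:toy}
x_j(n+1)=(1-\alpha)x_j(n)+\alpha x_{j-1}(n),\quad j\in\ZZ,\ n\ge0.
\end{equation}
One step of the motion is given by the operator $(1-\alpha)I+\alpha S$, where $S$ is the right shift. The state at time $n$ is therefore a binomial average of translates of the initial state, and whether the agents converge, where to and how fast all become questions about the binomial distribution.

Paunonen and Seifert \cite{PS} answered these questions for systems
\begin{equation}\label{eq:rec}
x_j(n+1)=T_0x_j(n)+T_1x_{j-1}(n),\quad j\in\ZZ,\ n\ge0,
\end{equation}
in which $x_j(n)\in\CC^m$ and the $m\times m$ matrices $T_0$ and $T_1\ne0$ need not commute. Their hypothesis is that, for some $\alpha\in(0,1)$ and $k\in\NN$,
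\begin{equation}\label{eq:hyp}
\sigma(T_0)=\{1-\alpha\},\qquad T_1(\lambda-T_0)^{-1}T_1=\frac{\alpha^k}{(\lambda-1+\alpha)^k}\,T_1,\quad\lambda\ne1-\alpha.
\end{equation}
The scalar factor on the right is called the \emph{characteristic function}. The aim of this note is to prove their main result \cite[Theorem~2.7]{PS} in full by showing that, under \eqref{eq:hyp}, the system \eqref{eq:rec} can be handled in the same way as \eqref{eq:toy}.

The proof in \cite{PS} obtains power-boundedness from a series for the resolvent and a contour integral. It then uses the Katznelson--Tzafriri theorem \cite{KT} for convergence, a theorem of Dungey \cite{Dun} for the rate, and resolvent estimates together with \cite{Sei} for optimality. The Ces\`aro conditions are imported from the main theorem of \cite{PSode}. A shorter argument, which still relies on \cite{Dun}, \cite{FF} and \cite{LS}, is given in \cite{PSrobot} for the scalar problem in continuous time. The later paper \cite{PSlarge} treats further characteristic functions in continuous time, which we do not consider, and there too the sharp rate comes from a contour integral and Dungey's theorem.

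The new step here is Lemma~\ref{lem:Q}. We write the system operator as $(1-\alpha)I+\alpha Q$ and read \eqref{eq:hyp} as a multiplication table, which annihilates all but at most $m^2+1$ of the $2^n$ terms of $Q^n$. Thus $Q$ is power-bounded and can take the place of $S$. After this, the variance of the binomial distribution gives the rate, one spectral value for each $n$ gives optimality, and two telescoping sums give the Ces\`aro conditions. No resolvent of the system operator appears, and the only general theorems needed are the spectral mapping theorem and the uniform boundedness principle.

The remaining steps use known ideas, although we prove all that we need. The rate $n^{-1/2}$ for a convex combination of the identity and a power-bounded operator goes back to Foguel and Weiss \cite[Lemma~2.1]{FW} and Nevanlinna \cite[Theorem~4.5.3]{Nev}; see \cite[Section~3.4]{BS}. We derive it by the variance argument familiar from Chernoff's $\sqrt n$ lemma \cite{Che}. Applying this principle to coupled systems is the idea of \cite{PS}, and the link with ergodic averages of translates comes from \cite{PSode}. The telescoping sums are standard in ergodic theory; see \cite[Section~2.1]{Kre} and \cite{LS}.

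Section~\ref{sec:disc} contains the entire proof in discrete time and ends with the main result, Theorem~\ref{thm:disc}. Section~\ref{sec:ex} identifies $Q$ in two examples. In Section~\ref{sec:cont} we replace binomial weights by Poisson weights to recover the continuous-time result \cite[Theorem~4.1]{PS}, and Section~\ref{sec:plat} illustrates this with a platoon model.

Throughout, $m\in\NN$, $1\le p\le\infty$ and $X=\ell^p(\CC^m)$, where sequences are indexed by $\ZZ$ and $\CC^m$ carries the Euclidean norm. The shift $S(u_j)=(u_{j-1})$ is an isometry of $X$. An $m\times m$ matrix acts on $X$ entry by entry, and so commutes with $S$. The symbols $\Ran$ and $\sigma$ stand for range and spectrum. Results of Paunonen and Seifert are numbered as in the arXiv versions of their papers.

\section{The system in discrete time}\label{sec:disc}

Let $T=T_0+ST_1$, so that the solution of \eqref{eq:rec} with initial value $x_0\in X$ is $x(n)=T^nx_0$. In this section we assume \eqref{eq:hyp} and that $T_1\neq0$. The latter condition is implicit in \cite[Theorem~2.7]{PS}, since without it all solutions decay exponentially. For $\lambda\ne1-\alpha$ we denote the matrix $(\lambda-T_0)^{-1}$ by $R_\lambda$, and we note that
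\begin{equation}\label{eq:factor}
(\lambda-T)R_\lambda=I-ST_1R_\lambda.
\end{equation}
Define the operator $Q$ by $T=(1-\alpha)I+\alpha Q$. Everything rests on the following observation.

\begin{lem}\label{lem:Q}
The number $K=\sup_{n\ge0}\|Q^n\|$ is finite.
\end{lem}

\begin{proof}
We have $Q=N+SB$, where $N=\alpha^{-1}(T_0-(1-\alpha)I)$ and $B=\alpha^{-1}T_1$. With $\lambda=1-\alpha+\alpha\mu$, the hypothesis \eqref{eq:hyp} says that $N^m=0$ and
$$\sum_{j\ge0}\mu^{-j-1}BN^jB=\mu^{-k}B,\quad\mu\ne0.$$
Comparing coefficients gives
$$BN^{k-1}B=B,\qquad BN^jB=0\quad\text{for }j\ne k-1.$$
Now multiply out $(N+SB)^n$. A product vanishes unless any two successive factors $B$ in it are separated by exactly $k-1$ factors $N$. Apart from $N^n$, this leaves only the products
$$S^{\ell+1}N^i(BN^{k-1})^\ell BN^j=S^{\ell+1}N^iBN^j,\qquad i+k\ell+1+j=n.$$
Each pair $(i,j)$ occurs at most once, because it determines $\ell$. Hence
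$$\|Q^n\|\le\max_{0\le i<m}\|N^i\|+\sum_{i,j=0}^{m-1}\|N^iBN^j\|,\quad n\ge0.\qedhere$$
\end{proof}

The estimates we need for the powers of $T$ now follow as they would for \eqref{eq:toy}. The approximate eigenvectors in the next proof are a variant of those in \cite[Theorem~2.3]{PSode}.

\begin{prp}\label{prp:rate}
For all $n\ge1$ we have $\|T^n\|\le K$ and
\begin{equation}\label{eq:rate}
\frac{\alpha}{2\sqrt n}\le\|T^n(I-T)\|\le K\sqrt{\frac{\alpha}{(1-\alpha)n}}.
\end{equation}
\end{prp}

\begin{proof}
Let $b_j=\binom nj\alpha^j(1-\alpha)^{n-j}$. Then
$$T^n=\big((1-\alpha)I+\alpha Q\big)^n=\sum_{j=0}^nb_jQ^j,$$
so $\|T^n\|\le K$. With $Q$ held fixed, the second equality is a polynomial identity in $\alpha$. Differentiating it and multiplying by $\alpha(1-\alpha)$ gives
$$n(1-\alpha)T^{n-1}(T-I)=\sum_{j=0}^n(j-n\alpha)b_jQ^j.$$
Since $\sum_j(j-n\alpha)^2b_j=n\alpha(1-\alpha)$, the Cauchy--Schwarz inequality bounds the norm of the right-hand side by $K\sqrt{n\alpha(1-\alpha)}$. Replacing $n$ by $n+1$ yields the upper bound in \eqref{eq:rate}.

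For the lower bound, let $\lambda=1-\alpha+\alpha\mu$ with $|\mu|=1$, and fix a unit vector $v\in\Ran(T_1)$, so that $T_1R_\lambda v=\mu^{-k}v$. Given $\varepsilon>0$, let $u\in X$ have entries $u_j=\mu^{-kj}e^{-\varepsilon|j|}v$. Then $\|R_\lambda u\|=\|R_\lambda v\|\|u\|$, while by \eqref{eq:factor}
$$\|(\lambda-T)R_\lambda u\|=\|u-\mu^{-k}Su\|\le(e^\varepsilon-1)\|u\|.$$
Thus $\lambda-T$ is not bounded below, and so
\begin{equation}\label{eq:circle}
1-\alpha+\alpha\mu\in\sigma(T),\quad|\mu|=1.
\end{equation}
Choose $\mu$ with $|1-\mu|=n^{-1/2}$. Then $|1-\lambda|=\alpha n^{-1/2}$ and
$$|\lambda|^{2n}=\big(1-\alpha(1-\alpha)|1-\mu|^2\big)^n\ge1-\alpha(1-\alpha)\ge\tfrac34.$$
By the spectral mapping theorem, $\|T^n(I-T)\|\ge|\lambda|^n|1-\lambda|\ge\alpha/(2\sqrt n)$.
\end{proof}

We next compare the powers of $T$ with the Ces\`aro means
$$C_r=\frac1r\sum_{j=1}^rS^jM,\quad r\ge1,\qquad\text{where }M=T_1R_1.$$
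Clearly $\|C_r\|\le\|M\|$. Setting $\lambda=1$ in \eqref{eq:hyp} and \eqref{eq:factor} gives $MT_1=T_1$ and $(I-T)R_1=I-SM$. In particular $M^2=M$, so $S^jM=(SM)^j$ for $j\ge1$. It follows that
\begin{align}
C_r(I-T)&=\frac1r(S-S^{r+1})T_1,\label{eq:tel1}\\
I-C_r&=(I-T)R_1\bigg(I+\frac1r\sum_{j=1}^{r-1}jC_j\bigg).\label{eq:tel2}
\end{align}
Indeed, \eqref{eq:tel1} is the telescoping sum $C_r(I-SM)$ multiplied on the right by $R_1^{-1}$, and \eqref{eq:tel2} is the average over $1\le j\le r$ of the identities $I-(SM)^j=(I-SM)\sum_{i=0}^{j-1}(SM)^i$.

\begin{lem}\label{lem:ces}
Let $x\in X$. Then $T^nx\to0$ as $n\to\infty$ if and only if $C_rx\to0$ as $r\to\infty$. If $\|C_rx\|=O(r^{-1})$, then $\|T^nx\|=O(n^{-1/2})$.
\end{lem}

\begin{proof}
Since $x-T^nx\in\Ran(I-T)$, it follows from \eqref{eq:tel1} that
$$\limsup_{r\to\infty}\|C_rx\|\le\|M\|\|T^nx\|,\quad n\ge1.$$
So $T^nx\to0$ implies $C_rx\to0$. On the other hand, \eqref{eq:tel2} and Proposition~\ref{prp:rate} give
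\begin{equation}\label{eq:main}
\|T^nx\|\le K\|C_rx\|+\frac{c}{\sqrt n}\Big(\|x\|+\max_{1\le j\le r}j\|C_jx\|\Big),\quad n,r\ge1,
\end{equation}
with $c$ independent of $n$, $r$ and $x$. Letting first $n\to\infty$ and then $r\to\infty$ proves the converse implication. Letting $r\to\infty$ with $n$ fixed proves the last assertion.
\end{proof}

It remains to name the possible limits. Differentiating \eqref{eq:hyp} at $\lambda=1$ gives $MR_1T_1=(k/\alpha)T_1$. Hence $M$ maps $\Ran(R_1T_1)$ bijectively onto $\Ran(T_1)$, and the inverse map, called $L$ in \cite{PS}, is
$$Ly_0=\frac\alpha kR_1y_0,\quad y_0\in\Ran(T_1).$$
We can now prove \cite[Theorem~2.7]{PS}.

\begin{thm}[Paunonen--Seifert]\label{thm:disc}
Let $m\in\NN$ and $1\le p\le\infty$. Suppose that $T_1\ne0$ and that \eqref{eq:hyp} holds for some $\alpha\in(0,1)$ and $k\in\NN$. Let $Y$ be the set of $x_0\in X$ for which $x(n)=T^nx_0$ converges in $X$.
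\begin{enumerate}
\item[\textup{(a)}] A vector $x_0\in X$ belongs to $Y$ if and only if there is a constant sequence $y\in X$, with entry $y_0\in\Ran(T_1)$, such that
\begin{equation}\label{eq:ces}
\bigg\|\frac1n\sum_{j=1}^nS^jMx_0-y\bigg\|\to0,\quad n\to\infty.
\end{equation}
The limit of $x(n)$ is then the constant sequence $z$ with entry $Ly_0$. For $p<\infty$ necessarily $y=z=0$. The equality $Y=X$ holds precisely when $1<p<\infty$.
\item[\textup{(b)}] If the norm in \eqref{eq:ces} is $O(n^{-1})$, then $\|x(n)-z\|=O(n^{-1/2})$.
\item[\textup{(c)}] Every solution satisfies $\|x(n+1)-x(n)\|=O(n^{-1/2})$.
\end{enumerate}
Both \textup{(b)} and \textup{(c)} become false if $n^{-1/2}$ is replaced by any positive sequence $\delta_n=o(n^{-1/2})$.
\end{thm}

\begin{proof}
The equation $Tz=z$ is equivalent to $z=SPz$, where $P=R_1T_1$. As $P^2=P$, this holds if and only if $Pz=z$ and $Sz=z$. So the fixed points of $T$ are exactly the constant sequences $z\in X$ with entry $Ly_0$ for some $y_0\in\Ran(T_1)$. For such $z$, the sequence $y=Mz$ has constant entry $y_0$, and
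$$x(n)-z=T^n(x_0-z),\qquad C_nx_0-y=C_n(x_0-z).$$
The limit of a convergent orbit is a fixed point. Lemma~\ref{lem:ces}, applied to $x_0-z$, therefore gives the description of $Y$ and of the limit in (a), and also (b). For $p<\infty$ the only constant sequence in $X$ is $0$.

If $x_0$ has only one non-zero entry, then $\|C_nx_0\|=n^{1/p-1}\|Mx_0\|$. For $1<p<\infty$ this tends to $0$ and such vectors span a dense subspace, so $C_n\to0$ strongly and $Y=X$. Now let $v\in\Ran(T_1)$ be a unit vector, so that $Mv=v$. If $p=1$ and the only non-zero entry of $x_0$ is $v$, then $\|C_nx_0\|=1$ for all $n$, so $x_0\notin Y$. If $p=\infty$, let $x_0=(\dots,0,0,v,v,\dots)$. Each $C_nx_0$ has both $0$ and $v$ among its entries, and so lies at distance at least $1/2$ from every constant sequence. Again $x_0\notin Y$.

Part (c) follows from the upper bound in \eqref{eq:rate}. If $\delta_n=o(n^{-1/2})$, then the lower bound and the uniform boundedness principle provide $w\in X$ such that $\delta_n^{-1}\|T^n(I-T)w\|$ is unbounded. So the rate $\delta_n$ fails in (c) for $x_0=w$. It fails in (b) for $x_0=(I-T)w$, which by \eqref{eq:tel1} satisfies the hypothesis of (b) with $y=z=0$.
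\end{proof}

\begin{rem}
(a) The proof in \cite{PS} uses the operators $(T-\beta)/(1-\beta)$ with $0<\beta<1-\alpha$, which again satisfy a condition of the form \eqref{eq:hyp}. Our $Q$ corresponds to the endpoint $\beta=1-\alpha$, where the uncoupled part becomes nilpotent and the characteristic function becomes a monomial. In the scalar case this endpoint is the shift itself, as used in \cite[Theorem~3.1]{PSrobot}.

(b) Taking $r=\lceil\sqrt n\,\rceil$ in \eqref{eq:main} gives intermediate rates. If the norm in \eqref{eq:ces} is $O(n^{-\gamma})$ for some $\gamma\in(0,1]$, then $\|x(n)-z\|=O(n^{-\gamma/2})$.
\end{rem}

\section{Two examples in discrete time}\label{sec:ex}

Lemma~\ref{lem:Q} takes a particularly simple form in the examples of \cite[Section~3]{PS}. For \eqref{eq:toy} we have $k=1$, $M=L=1$ and $Q=S$. In the second example the state of an agent consists of a spacing error and a velocity, and
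$$T_0=\begin{pmatrix}1&1\\-\alpha^2&1-2\alpha\end{pmatrix},\qquad T_1=\begin{pmatrix}0&-1\\0&0\end{pmatrix}.$$
These matrices satisfy \eqref{eq:hyp} with $k=2$, and
$$Q=\begin{pmatrix}I&\alpha^{-1}(I-S)\\-\alpha I&-I\end{pmatrix},\qquad Q^2=S.$$
So this system is \eqref{eq:toy} with the shift replaced by one of its square roots. The matrix $M$ is the projection onto the first coordinate, and $L(c,0)=(c,-\alpha c/2)$. Theorem~\ref{thm:disc} thus reduces to \cite[Corollary~3.2]{PS}.

\section{The passage to continuous time}\label{sec:cont}

We now consider the equation $\dot x(t)=Ax(t)$ on $X$, where $A=A_0+SA_1$ for $m\times m$ matrices $A_0$ and $A_1\ne0$. The counterpart of \eqref{eq:hyp} is that, for some $\zeta>0$ and $k\in\NN$,
\begin{equation}\label{eq:hypc}
\sigma(A_0)=\{-\zeta\},\qquad A_1(\lambda-A_0)^{-1}A_1=\frac{\zeta^k}{(\lambda+\zeta)^k}\,A_1,\quad\lambda\ne-\zeta.
\end{equation}
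The following result is \cite[Theorem~4.1]{PS}, with the limit written out explicitly.

\begin{thm}[Paunonen--Seifert]\label{thm:cont}
Let $m\in\NN$ and $1\le p\le\infty$, and suppose that $A_1\ne0$ and that \eqref{eq:hypc} holds. Let $Y$ be the set of $x_0\in X$ for which $x(t)=e^{tA}x_0$ converges in $X$ as $t\to\infty$.
\begin{enumerate}
\item[\textup{(a)}] A vector $x_0\in X$ belongs to $Y$ if and only if there is a constant sequence $y\in X$, with entry $y_0\in\Ran(A_1)$, such that
\begin{equation}\label{eq:cesc}
\bigg\|\frac1n\sum_{j=1}^nS^jA_1A_0^{-1}x_0-y\bigg\|\to0,\quad n\to\infty.
\end{equation}
The limit of $x(t)$ is then the constant sequence $z$ with entry $(\zeta/k)A_0^{-1}y_0$. For $p<\infty$ necessarily $y=z=0$. The equality $Y=X$ holds precisely when $1<p<\infty$.
\item[\textup{(b)}] If the norm in \eqref{eq:cesc} is $O(n^{-1})$, then $\|x(t)-z\|=O(t^{-1/2})$.
\item[\textup{(c)}] Every solution satisfies $\|\dot x(t)\|=O(t^{-1/2})$.
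\end{enumerate}
Both \textup{(b)} and \textup{(c)} become false if $t^{-1/2}$ is replaced by any positive function $\delta(t)=o(t^{-1/2})$.
\end{thm}

\begin{proof}
The operator $T=I+A/(2\zeta)$ satisfies the assumptions of Section~\ref{sec:disc} with $\alpha=1/2$, and
$$A=\zeta(Q-I),\qquad M=-A_1A_0^{-1},\qquad Ly_0=-\frac\zeta kA_0^{-1}y_0.$$
Thus \eqref{eq:cesc} is \eqref{eq:ces} with $y$ replaced by $-y$, and the two formulas for $z$ agree. With the Poisson weights $\pi_j=e^{-\zeta t}(\zeta t)^j/j!$ we have
$$e^{tA}=\sum_{j\ge0}\pi_jQ^j,\qquad tAe^{tA}=\sum_{j\ge0}(j-\zeta t)\pi_jQ^j,$$
the second identity following from the first by differentiation. Since $\sum_j(j-\zeta t)^2\pi_j=\zeta t$, Lemma~\ref{lem:Q} gives
$$\|e^{tA}\|\le K,\qquad\|Ae^{tA}\|\le K\sqrt{\zeta/t},\qquad t>0.$$
If $|\mu|=1$, then $\zeta(\mu-1)$ lies in $\sigma(A)$ by \eqref{eq:circle} and has real part $-\zeta|1-\mu|^2/2$. For $t\ge1/\zeta$, choosing $|1-\mu|=(\zeta t)^{-1/2}$ shows that $\|Ae^{tA}\|\ge e^{-1/2}\sqrt{\zeta/t}$.

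As $I-T=-A/(2\zeta)$, these bounds take the place of Proposition~\ref{prp:rate}. Moreover $x-e^{tA}x\in\Ran(A)=\Ran(I-T)$ for all $x\in X$, so Lemma~\ref{lem:ces} and its proof hold with $e^{tA}$ and $t$ in place of $T^n$ and $n$. Fixed points of $T$ are fixed by $e^{tA}$. Conversely, if $x(t)\to z$, then $Az=\lim_{t\to\infty}Ae^{tA}x_0=0$, so $Tz=z$. The proof of Theorem~\ref{thm:disc} now applies with the same substitution, the uniform boundedness principle being used along integer times.
\end{proof}

\section{The platoon model}\label{sec:plat}

In the vehicle platoon of \cite[Section~5]{PS} the state of an agent records its spacing error, its velocity error and its acceleration, and
$$A=\begin{pmatrix}0&I-S&0\\0&0&I\\-\zeta^3I&-3\zeta^2I&-3\zeta I\end{pmatrix}$$
for some $\zeta>0$. Here \eqref{eq:hypc} holds with $k=3$. As a matrix over the commutative ring $\CC[S]$, the operator $A$ has characteristic polynomial $(\lambda+\zeta)^3-\zeta^3S$. By the Cayley--Hamilton theorem $Q=I+A/\zeta$ satisfies $Q^3=S$, so once more $Q$ is a root of the shift. The matrix $-A_1A_0^{-1}$ is the projection onto the first coordinate. Theorem~\ref{thm:cont} therefore shows that a solution converges exactly when the Ces\`aro means of the translates of its initial spacing errors converge in $\ell^p(\CC)$ to a constant sequence. If that sequence has entry $c$, then the limit of the solution has entry $(c,-\zeta c/3,0)$. Together with the rates in Theorem~\ref{thm:cont}, this recovers \cite[Corollary~5.1]{PS}.

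\end{document}
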